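# PAYOFF-BASED DYNAMICS WITH UNEQUAL EXPLORATION PHASES IN WEAKLY ACYCLIC GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sample experimentation dynamics of Marden, Young, Arslan, and Shamma, players average noisy payoffs over exploration phases of a common length, and long phases lead with high probability to a pure Nash equilibrium in any weakly acyclic game. We ask how far apart the lengths may be when each player chooses her own. Let $m$ and $M$ be the shortest and longest lengths, with $m\to\infty$. When the noise is light-tailed or absent, the guarantee holds for all weakly acyclic games and all admissible values of the other parameters if and only if $M=o(m^2)$. The exact condition becomes $M=O(m)$ if the noise is only known to have zero mean, and $\log M=o(m)$ for light-tailed noise in games without better reply cycles. We then introduce skeptical experimentation dynamics, in which each player has a private memory parameter $m_i$ and no relation among these parameters is needed. In any weakly acyclic game with $n$ players, for small enough tolerance levels and exploration rates and large enough $\min_i m_i$, the baseline actions are out of equilibrium for an expected long-run fraction of time of at most $3n/\min_i m_i$. This holds from every initial state and for any additive i.i.d. noise, without moment assumptions.

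**Key words.** learning in games, cooperative control, weakly acyclic games, heterogeneous time scales

**AMS subject classifications.** 91A10, 91A26, 68W15

## 1. Introduction.

Payoff-based learning is attractive in distributed control because it asks so little of the agents. Each one tries actions, measures her own reward, and adjusts. She needs no model of the system and no messages from the others.

The convergence theorems, however, usually assume that the agents share a time scale. In regret testing [6, 7], sample experimentation [9], and decentralized Q-learning [3], all agents gather data for the same number of periods before revising. In a network built from several generations of hardware, some agents will average over much longer windows than others. One would hope that this is harmless, since a longer window only makes an agent's estimates more accurate.

Marden, Young, Arslan, and Shamma comment that their exploration phases need not be synchronized or equally long [9, section 3.3.3]. Their reason is inertia: with positive probability, the other players stand still long enough for any one player to complete an accurate evaluation. Yongacoglu, Arslan, and Yüksel [14] observe that this argument does not control the ratio between the probabilities of entering and leaving equilibrium. They prove convergence, in the broader setting of stochastic games, for a modified algorithm with constant learning rates and phase lengths within a fixed ratio of one another. That is the closest result known to us. More generally, long-run predictions are known to be sensitive to the relative orders of rare events [4], and a single player can bias welfare-maximizing learning by changing a parameter [12].

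Our question is how much agreement on the time scale is really needed. For sample experimentation we find the exact answer. Let $m$ and $M$ be the shortest and longest phase lengths. With light-tailed noise, the fastest player errs with a probability that is exponentially small in $m$. Inertia holds her still through one phase of the slowest player with a probability that is exponentially small in $M/m$. We prove that the balance between the two, at $M$ of order $m^2$, is the true threshold. Below it, the comment in [9] is correct for the unmodified dynamics. Above it, the probability of equilibrium tends to zero in a noise-free $3\times3$ game whose unique pure equilibrium is strict. Thus improving one player's accuracy can destroy convergence. We also find the thresholds for general zero mean noise and for games without better reply cycles, a class that includes the potential games.

We then show that a different rule needs no such agreement. In *skeptical experimentation*, a player runs tests of random lengths and keeps one counter, her credit, which grows with time. She spends credit to disregard evidence against her current action, and she switches only when she cannot pay. The resulting long-run guarantee depends on the smallest of the players' memory parameters and is uniform in all the others. Because the tests use only signs, the noise need not even have a mean.

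Section 2 fixes notation. Section 3 determines the thresholds for sample experimentation. Section 4 introduces and analyzes skeptical experimentation. Section 5 compares the two rules on an example, and section 6 concludes. The concentration inequalities that we use are collected in an appendix.

## 2. Background.

### 2.1. Finite strategic-form games.

There are $n\ge2$ players. Player $i$ has a finite action set $\mathcal A_i$ with at least two elements and a utility function $U_i:\mathcal A\to[-1/2,1/2]$, where $\mathcal A=\prod_i\mathcal A_i$. We identify $\mathcal A_i$ with the integers modulo $|\mathcal A_i|$. Fix $\alpha\in(0,1]$ such that distinct values of any one $U_i$ differ by at least $\alpha$.

An action $a_i'$ is a *better reply* at $a$ if $U_i(a_i',a_{-i})>U_i(a)$. The set $\mathcal E$ of *pure Nash equilibria* consists of the profiles at which nobody has a better reply. A *better reply path* is a sequence of profiles in which, at each step, one player switches to a better reply.

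A game is *weakly acyclic* if some better reply path leads from each profile to $\mathcal E$ [15]. Such a path can be taken to have fewer than $|\mathcal A|$ steps. We call a game *acyclic* if no better reply path revisits a profile. Potential games are acyclic [10], and acyclic games are weakly acyclic.

### 2.2. Repeated games with noisy utility measurements.

In period $t=0,1,\dots$, player $i$ plays $a_i(t)$ and observes only
$$\tilde U_i(t)=U_i(a(t))+\nu_i(t).$$
The variables $\nu_i(t)$ are independent of each other and of the players' randomizations, and the law of $\nu_i(t)$ depends only on $i$. The noise is *light-tailed* if each of these laws has zero mean and a finite moment generating function near the origin. This includes the noise-free case.

In both dynamics below, player $i$ maintains a *baseline action* $b_i(t)$, and in each period she departs from it with probability at most her exploration rate. We state our results for the baseline profile $b(t)$. The probability that $a(t)\neq b(t)$ is at most the sum of the exploration rates.

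Each player also has a positive integer parameter $m_i$, and we write
$$m=\min_i m_i,\qquad M=\max_i m_i,\qquad R=M/m.$$
The letters $c$ and $C$ denote positive constants that may change from line to line. They, and the thresholds $m_0$ below, may depend on the game, the noise, and the other parameters. They never depend on $m_1,\dots,m_n$ or on the initial state.

## 3. Sample experimentation dynamics with unequal phases.

### 3.1. The dynamics and their thresholds.

The following is the rule of [9, section 3.3], with player-specific phase lengths.

1. **Initialization:** Player $i$ starts with any baseline action, at any point of an exploration phase.
2. **Exploration phase:** Each phase of player $i$ lasts $m_i$ periods. In each period she plays her baseline action with probability $1-\epsilon$. Otherwise she plays one of her other actions, chosen uniformly.
3. **Action assessment:** At the end of the phase, $\hat V_i(a_i)$ is the average of her measurements over the periods in which she played $a_i$. An unplayed action receives a fixed value below $-1/2$. Her *estimated better reply set* is $\{a_i:\hat V_i(a_i)\ge \hat V_i(b_i)+\delta\}$.
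4. **Baseline update:** With probability $\omega$, her *inertia*, she keeps her baseline action. Otherwise she adopts a uniformly chosen element of the estimated set, if that set is nonempty.
5. She begins a new phase at step 2.

Put $\gamma=\min\{\delta,\alpha-\delta\}$. Following [9, Theorem 3.3], we call the parameters *admissible* if
$$0<\delta<\alpha,\qquad 0<\omega<1,\qquad 0<1-(1-\epsilon)^n<\gamma/4 .$$

Consider a sequence of length vectors $(m_1,\dots,m_n)$ along which $m\to\infty$. We say that it *succeeds* on a class of $n$-player games and noise laws if
$$\limsup_{t\to\infty}\Pr[b(t)\notin\mathcal E]\longrightarrow0$$
along the sequence, for every member of the class, all admissible parameters, and all initial states.

**Theorem 3.1.** *Let $n\geq 2$. A sequence of length vectors with $m\to\infty$ succeeds*

(a) *on weakly acyclic games with zero mean noise if and only if $M=O(m)$;*

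(b) *on weakly acyclic games with light-tailed noise if and only if $M=o(m^2)$;*

(c) *on acyclic games with light-tailed noise if and only if $\log M=o(m)$.*

*In* (b) *and* (c) *the condition is necessary even without noise.*

We prove a general upper bound, then analyze two games, and finally combine the results in section 3.5.

### 3.2. An upper bound.

We first make precise what it means for a phase to be accurate. Write $a_i(t)=b_i(t)+\xi_i(t)$, where the $\xi_i(t)$ are independent, equal to $0$ with probability $1-\epsilon$, and otherwise uniform on the nonzero residues. For a phase of player $i$ and a profile $a$, the variables $\xi$ and $\nu$ determine the estimated set that she *would* obtain if the baseline profile were $a$ throughout the phase. Call the phase *accurate* if, for every $a$, this set is her true set of better replies at $a$. Accuracy depends only on $\xi$ and $\nu$.

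Let $e(m)$ be the supremum, over all players and all lengths at least $m$, of the probability that a phase is not accurate.

**Theorem 3.2.** *Suppose that the game is weakly acyclic, the noise has zero mean, and the parameters are admissible. Then*
$$\limsup_{t\to\infty}\Pr[b(t)\notin\mathcal E]\le C^{R}\,e(m).$$
*If the game is acyclic, the bound improves to $CR\,e(m)$.*

The proof compares entry and exit probabilities, as in [6, 14], while keeping track of their dependence on $R$.

**Claim 3.1.** *For admissible parameters and zero mean noise, $e(m)\to0$. For light-tailed noise, $e(m)\le Ce^{-cm}$.*

*Proof.* Hold the baseline profile at $a$, and fix $i$, $a_i'$, and a sign $\sigma=\pm1$. The variables
$$\mathbf 1\{a_i(t)=a_i'\}\Big(\sigma\big[\tilde U_i(t)-U_i(a_i',a_{-i})\big]-\gamma/2\Big)$$
are i.i.d. Their mean is negative, because another player experiments with probability less than $\gamma/4$. By the law of large numbers, their sum over a phase is negative with probability tending to one. For light-tailed noise, the Chernoff bound makes the exceptional probability exponentially small.

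Suppose that all of these finitely many sums are negative. Then every action is played, and every estimate is in error by less than $\gamma/2$. A better reply therefore has an estimated advantage greater than $\alpha-\gamma\ge\delta$. Any other action has an estimated advantage less than $\gamma\le\delta$. □

Call the process *settled* at time $t$ if $b(t)\in\mathcal E$ and the baseline profile has been constant since the start of every player's current phase. Let $T=2|\mathcal A|M$. For $t\geq M$, let $G_t$ be the event that all phases meeting $[t,t+T)$ are accurate.

**Claim 3.2.** *Condition on all the variables $\xi,\nu$ and on the history before $t$. On $G_t$, the process is settled at $t+T$ with probability at least*
$$q=\left(\frac{(1-\omega)\,\omega^{3nR}}{|\mathcal A|}\right)^{|\mathcal A|}.$$
*In an acyclic game, $R$ may be replaced by $1$ in this expression.*

*Proof.* Only the randomizations of step 4 remain. Take a better reply path $b(t)=a^0,\dots,a^\ell\in\mathcal E$ with $\ell<|\mathcal A|$, and let $i_r$ be the player who moves at step $r$. Put $t_0=t$. Given $t_{r-1}$, *designate* the first phase of $i_r$ that starts at or after $t_{r-1}$, and let $t_r$ be the period following its end. Stage $r$ is the interval $[t_{r-1},t_r)$. It has fewer than $2m_{i_r}$ periods.

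Require inertia at every phase end in stage $r$ other than the designated one. There are at most $3R$ of these per player. The baseline profile is then $a^{r-1}$ throughout the designated phase. This phase is accurate, so it produces $a^r$ with probability at least $(1-\omega)/|\mathcal A|$.

Finally, require inertia at each player's first phase end from $t_\ell$ on. All subsequent phases ending before $t+T$ are accurate and are played at the equilibrium $a^\ell$, so they cause no change. Since $t_\ell+M\le t+T$, the process is settled at $t+T$. Multiplying the probabilities gives at least $q$.

In an acyclic game, build the path by always moving a player whose phase is shortest among those who have a better reply. (This is a priority scheduler of the kind studied in [2].) The path cannot repeat a profile, so it reaches $\mathcal E$. In stage $r$, a player $j$ with $m_j\ge m_{i_r}$ has at most two phase ends. A player with $m_j<m_{i_r}$ has no better reply at $a^{r-1}$. She needs inertia only at her first phase end in the stage, because her later phases ending in the stage lie inside it and are accurate. Hence at most two requirements per player are needed in each stage. □

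*Proof of Theorem 3.2.* Let $p(t)$ be the probability of not being settled at $t$. On $G_t$, a process that is settled at $t$ is also settled at $t+T$. Each player has at most $3|\mathcal A|R$ phases meeting $[t,t+T)$. By Claim 3.2,
$$p(t+T)\le(1-q)\,p(t)+3n|\mathcal A|R\,e(m)$$
for every $t\ge M$. Thus $\limsup_t p(t)\le 3n|\mathcal A|R\,e(m)/q$, which gives both bounds. □

### 3.3. Failure in a weakly acyclic game.

Consider the game in Figure 1, with $\alpha=1/10$. Player 1 chooses the row and has $m_1=m$. Player 2 chooses the column and has $m_2=M$.

| | $X$ | $Y$ | $Z$ |
|---|---|---|---|
| $x$ | $2,\ 0$ | $0,\ 1$ | $0,\ -5$ |
| $y$ | $0,\ 1$ | $2,\ 0$ | $0,\ -5$ |
| $z$ | $1,\ 0$ | $1,\ 0$ | $1,\ 1$ |

FIG. 1. *A weakly acyclic game. Utilities are in units of $1/10$.*

The only pure equilibrium is $(z,Z)$, and it is strict. Best replies cycle through the four upper left profiles. At $(x,Y)$ and $(y,X)$, however, $z$ is also a better reply. Every nonequilibrium profile in row $z$ or column $Z$ has a better reply leading to $(z,Z)$. So the game is weakly acyclic.

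Let $\pi(m)$ be the probability that player 1 abandons $z$ at the end of a phase played entirely at the baseline profile $(z,Z)$.

**Theorem 3.3.** *In the game of Figure 1, let the parameters be admissible, let player 1 have any zero mean noise, and let player 2 have no noise. There are $C$ and $m_0$ such that, whenever $M\ge m\ge m_0$ and $\pi(m)>0$,*
$$\limsup_{t\to\infty}\Pr[b(t)\in\mathcal E]\le \frac{C\,\omega^{R/5}}{\pi(m)}. \tag{3.1}$$
*In particular, if neither player has noise and $M\ge 10\,\epsilon\, m^2/\log(1/\omega)$, then the left side is at most $Ce^{-\epsilon m}$.*

Bound (3.1) is trivial if $R<5$ or $\pi(m)<\omega^{R/5}$, so we assume that neither holds. Admissibility gives $\epsilon<1/80$.

In the next three claims, we fix a full phase of player 2 and condition on an arbitrary history before it. Let $F$ be the fraction of its periods in which $b_1(t)=z$.

**Claim 3.3.** *Outside an event of probability at most $Ce^{-cM}$, the following hold.*

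(a) *If $b_2\ne Z$ and $F\le4/5$, then $Z$ is not in player 2's estimated better reply set.*

(b) *If $b_2=Z$ and $F\le3/5$, then her estimated better reply set is nonempty.*

*Proof.* Let $\hat F$ be the frequency of $a_1(t)=z$ among the periods with $a_2(t)=Z$. Given the past, the two actions in a period are independent, each column has a fixed positive probability, and the probability of row $z$ is within $\epsilon$ of $\mathbf 1\{b_1(t)=z\}$. Apply Azuma's inequality to the number of plays of each column and to the number of plays of $(z,Z)$. Outside an event of probability $Ce^{-cM}$, all columns are played and $|\hat F-F|\le1/40$. In that case
$$\hat V_2(X)\ge0,\qquad \hat V_2(Y)\ge0,\qquad \hat V_2(Z)=(6\hat F-5)/10 .$$
If $F\le4/5$, then $\hat V_2(Z)<0$. If $F\le3/5$, then $\hat V_2(Z)\le-1/8<-\delta$. □

**Claim 3.4.** *If $b_2\neq Z$ and $m$ is large, then player 2 adopts $Z$ with probability at most $C\omega^{3R/5}$.*

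*Proof.* By symmetry, assume that $b_2=X$. The phase contains $N\le R$ complete phases of player 1. Her baseline actions in these phases form a Markov chain with a transition matrix $P_m$. By Claim 3.1, $P_m$ converges to the matrix $P$ of exact better replies with inertia. In the order $y,z,x$, the matrix $P$ is triangular with diagonal $(\omega,\omega,1)$.

Put $\lambda=\omega^{-7/8}$ and $\Delta=\operatorname{diag}(1,\lambda,1)$. The spectral radius of $\Delta P$ is $1$. Hence there is an operator norm with $\|\Delta P\|<\omega^{-1/10}$, and the same inequality holds for $\Delta P_m$ when $m$ is large. Let $N_z$ count the complete phases with baseline $z$, and let $\rho$ be the initial distribution of the chain. Then
$$\mathrm E\,\lambda^{N_z}=\rho\,(\Delta P_m)^N\mathbf 1\le C\omega^{-R/10}.$$
If $F>4/5$, then $N_z\ge4R/5-2$. Markov's inequality gives
$$\Pr[F>4/5]\le C\omega^{7R/10-R/10}=C\omega^{3R/5}.$$
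Now use Claim 3.3(a), noting that $e^{-cM}=(e^{-cm})^R\le\omega^{R}$ for large $m$. □

**Claim 3.5.** *If $b_2=Z$ and $m$ is large, then player 2 abandons $Z$ with probability at least $c\,\pi(m)\,\omega^{2R/5}$.*

*Proof.* Consider the first complete phase of player 1. If her baseline is $z$, she abandons it with probability $\pi(m)$. Otherwise she keeps her baseline with probability at least $\omega$. So with probability at least $\omega\pi(m)$, her next baseline differs from $z$.

With further probability at least $\omega^{2R/5}$, inertia keeps that baseline in place for $\lceil2R/5\rceil$ phases. These fit inside the phase of player 2 because $R\ge5$, and they force $F\le3/5$. By Claim 3.3(b), the probability in question is at least
$$(1-\omega)\big(\omega^{1+2R/5}\pi(m)-Ce^{-cmR}\big).$$
Since $\pi(m)\ge\omega^{R/5}$, the subtracted term is at most half of the first term for large $m$, uniformly in $R$. □

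*Proof of Theorem 3.3.* Let $p_k$ be the probability that $b_2=Z$ in the $k$th full phase of player 2. By Claims 3.4 and 3.5,
$$p_{k+1}\le\big(1-c\,\pi(m)\,\omega^{2R/5}\big)p_k+C\omega^{3R/5}.$$
Equilibrium requires $b_2=Z$, so (3.1) follows.

Now suppose that there is no noise, and consider a phase of player 1 at baseline $(z,Z)$. If $(x,X)$ is played in its first period and $x$ is not played again, then $\hat V_1(x)=2/10$ and $\hat V_1(z)\le1/10$. Therefore
$$\pi(m)\ge(1-\omega)(\epsilon/2)^2(1-\epsilon/2)^{m-1}\ge ce^{-\epsilon m}.$$
The assumption on $M$ gives $\omega^{R/5}\le e^{-2\epsilon m}$, which completes the proof. □

### 3.4. Failure in an acyclic game.

In the game of Figure 2, again with $\alpha=1/10$, only player 2 ever has a better reply. The game is therefore acyclic. Its equilibria are $(x,X)$ and $(y,Y)$.

| | $X$ | $Y$ | $Z$ |
|---|---|---|---|
| $x$ | $0,\ 1$ | $0,\ 0$ | $1,\ -1$ |
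| $y$ | $0,\ 0$ | $0,\ 1$ | $1,\ -1$ |

FIG. 2. *An acyclic game. Utilities are in units of $1/10$.*

**Proposition 3.4.** *In this game, with admissible parameters, no noise, $m_1=m\ge2$, and $m_2=M$,*
$$\limsup_{t\to\infty}\Pr[b(t)\notin\mathcal E]\ge\frac12-\frac{Ce^{2\epsilon m}}{R}.$$

*Proof.* Fix a full phase of player 2. If $b_2=Z$, none of its periods is in equilibrium. Otherwise, over her complete phases, the baseline of player 1 is a symmetric two-state Markov chain with some switching probability $\theta\le1-\omega$.

To bound $\theta$ below, suppose that player 1 experiments only in the first period of her phase. Suppose also that player 2 plays $Z$ in that period and in at most a fraction $\epsilon$ of the other $m-1$ periods. The last condition has probability at least $1/2$ by Markov's inequality. The estimated advantage of the other row is then at least $(1-\epsilon)/10\ge\alpha-\gamma\ge\delta$. Hence
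$$\theta\ge(1-\omega)\,\epsilon^2(1-\epsilon)^{m-1}/4\ge ce^{-2\epsilon m}.$$

After $j$ transitions, each state of the chain has probability at most $(1+|1-2\theta|^j)/2$. Moreover,
$$\sum_{j\ge0}|1-2\theta|^j=\frac1{2\min\{\theta,1-\theta\}}\le Ce^{2\epsilon m}.$$
Incomplete phases of player 1 cover at most $2m$ periods. So in every full phase of player 2, the expected fraction of periods in equilibrium is at most $1/2+Ce^{2\epsilon m}/R$. □

### 3.5. Proof of Theorem 3.1.

Sufficiency in all three parts follows from Theorem 3.2 and Claim 3.1.

For necessity, we pass to a subsequence on which the relevant condition fails as described below, and on which the same two players have the shortest and longest phases. Give them the roles of players 1 and 2. Give all other players constant utilities and no influence on these two. Parameters admissible for $n$ players are admissible for two.

In case (b), we have $M\ge\kappa m^2$ for some $\kappa>0$. Choose admissible parameters with $10\epsilon\le\kappa\log(1/\omega)$ and apply Theorem 3.3.

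In case (c), we have $M\ge e^{\kappa m}$ for some $\kappa>0$. Choose admissible parameters with $2\epsilon<\kappa$ and apply Proposition 3.4.

In case (a), fix admissible parameters. Since $R$ is unbounded, we can choose the subsequence so that its shortest lengths $m^{(k)}$, $k\geq1$, increase strictly and its ratios satisfy $\omega^{R^{(k)}/5}\le4^{-k}$. In the game of Figure 1, let $\nu_1$ take each of the values $\pm m^{(k)}$ with probability $2^{-k-1}/m^{(k)}$, and let it be $0$ otherwise. This law is symmetric and integrable.

Consider a phase of length $m^{(k)}$ at baseline $(z,Z)$. With probability at least $\epsilon2^{-k-2}$, it contains a period with $a_1=x$ and $|\nu_1|=m^{(k)}$. Condition on the actions and on the absolute values of the noise, and select one such period. By symmetry, with probability at least $1/8$, the noise in that period is positive, the remaining noise on action $x$ has nonnegative sum, and the noise on action $z$ has nonpositive sum. Then $\hat V_1(x)\ge1$ and $\hat V_1(z)\le1/10$. Hence $\pi(m^{(k)})\ge c2^{-k}$, and (3.1) bounds the limiting probability of equilibrium by $C2^{-k}$ for large $k$. □

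## 4. Skeptical experimentation dynamics for weakly acyclic games.

### 4.1. The dynamics.

In both counterexamples the slow player needs to react to events much shorter than her phase. Yet if she acted on every short test, she would be inaccurate. The following rule lets her run short tests and disregard them, unless they contradict her baseline action too strongly or too often.

Player $i$ has her own exploration rate $\epsilon_i$, tolerance level $\delta_i$, and memory parameter $m_i$. Besides her baseline action, she keeps a *credit* $h_i\in\{0,\dots,m_i\}$.

1. **Initialization:** Player $i$ starts in any internal state, possibly in the middle of a phase.
2. **Exploration phase:** She draws a *size* $s\in\{1,\dots,m_i\}$ with probability proportional to $s^{-3}$, and independently a uniform *shift* $d\in\mathcal A_i$. Her *trial action* is $b_i+d$. The phase lasts $2s$ periods. In each period, with probability $\epsilon_i$, she *tests*, that is, plays the trial action. Otherwise she plays $b_i$.
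3. **Action assessment:** She divides the phase into $s$ consecutive pairs of periods. A pair $(t,t+1)$ in which she tested at $t+1$ but not at $t$ scores
$$\operatorname{sgn}\big(\tilde U_i(t+1)-\tilde U_i(t)-\delta_i\big),$$
where $\operatorname{sgn}0=0$. Other pairs score $0$. If $S$ is the total score, the *charge* for the phase is $Q=\lfloor\exp(S/\sqrt s)\rfloor$.
4. **Credit and baseline update:**
   - If $Q\le h_i+2s$, she *pays*: she keeps her baseline action, and her credit becomes $\min\{m_i,\ h_i+2s-Q\}$.
   - Otherwise she *defaults*: the trial action becomes her baseline action, and her credit becomes $0$.
5. She begins a new phase at step 2.

A player stores $O(\log m_i+\log|\mathcal A_i|)$ bits and her latest measurement. The credit is a reflected cumulative sum in the manner of Page [11]. Up to rounding and a constant factor, the charge is an e-value [13] for the hypothesis that the trial action is not a better reply.

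In this section, $\gamma=\min_i\min\{\delta_i,\alpha-\delta_i\}$. Note that $\gamma\le1/2$.

**Theorem 4.1.** *Let all players use skeptical experimentation in a weakly acyclic game, with arbitrary noise laws as in section 2.2. Suppose that*

- *$0<\delta_i<\alpha$ for every $i$, and*
- *$\epsilon_i>0$ for every $i$, with $\sum_i\epsilon_i\le\gamma/16$.*

*Then there is $m_0$ such that, for all $m_1,\dots,m_n\ge m_0$ and all initial states,*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\Pr[b(t)\notin\mathcal E]\le\frac{3n}{\min_i m_i}.$$

Since the initial state is arbitrary, the guarantee is restored after any disturbance of the players' memories. A rule that learns for a while and then stops would not have this property.

### 4.2. Analysis of the dynamics.

The *schedule* is the list of all sizes and shifts. It determines when phases begin and end, and it is independent of the testing decisions and the noise. A phase with shift $0$ is *idle*. An idle phase cannot change a baseline action, even if it ends in default. We consider only times $t\ge2M$, by which the initial phases are over.

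For a phase $I$ and a profile $a$, let $S(I,a)$ and $Q(I,a)$ be the score and charge that would result, with the same schedule, testing decisions, and noise, if the baseline profile were $a$ throughout $I$. Call $I$ *improving at $a$* if the corresponding trial action is a better reply at $a$. Given the schedule, $S(I,a)$ is a sum of independent pair scores in $[-1,1]$, and these sums are independent across the phases of any one player.

The first claim shows that, whatever the noise law, the tests of other players cannot reverse the sign of the expected score. It rests on a crude form of an inequality of Alon and Yuster [1], which we prove directly.

**Claim 4.1.** *There is $\mu>0$ such that, given any schedule, each pair score in $S(I,a)$ has mean at least $\mu$ if $I$ is improving at $a$, and mean at most $0$ otherwise.*

*Proof.* Let $I$ belong to player $i$, and let $\zeta$ be the difference of two independent copies of $\nu_i$. The function $g(u)=\mathrm E\operatorname{sgn}(u+\zeta)$ is odd and nondecreasing, and $g(u)=\Pr[-u<\zeta\le u]$ for $u>0$.

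For integer $j$, put $p_j=\Pr[j\gamma\le\nu_i<(j+1)\gamma]$. Then $g(\gamma)\ge\sum_jp_j^2>0$. By the Cauchy–Schwarz inequality,
$$g(2)\le\sum_{|k|\le\lceil2/\gamma\rceil}\sum_jp_jp_{j+k}\le\big(2\lceil2/\gamma\rceil+1\big)\sum_jp_j^2\le\frac6\gamma\,g(\gamma).$$

Condition on player $i$ testing only in the second period of the pair, an event of probability $\epsilon_i(1-\epsilon_i)$. Some other player tests during the pair with probability $\eta\le\gamma/8\le1/16$. If nobody else does, the mean score is at least $g(\gamma)$ in the improving case and at most $-g(\gamma)$ otherwise. If somebody does, the mean score is at most $g(2)$ in absolute value. Since
$$(1-\eta)g(\gamma)-\eta g(2)\ge\Big(1-\frac1{16}-\frac34\Big)g(\gamma)=\frac3{16}\,g(\gamma),$$
the claim holds with $\mu$ equal to the minimum over players of $\frac3{16}\epsilon_i(1-\epsilon_i)g(\gamma)$. □

Set
$$D=4|\mathcal A|,\qquad J=8n|\mathcal A|,\qquad W=m^{J+3},\qquad \Lambda=\lfloor e^{\mu\sqrt m/2}\rfloor,$$
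and assume that $m\ge2|\mathcal A|$. Call a time $t$ *typical* if the phases starting in $[t,t+W]$ have the following two properties, for every profile $a$.

- **(T1)** If $I$ has size $m$ and is improving at $a$, then $Q(I,a)\ge\Lambda$.
- **(T2)** If $a\in\mathcal E$ and $I_1,\dots,I_v$ are consecutive phases of one player, then $\sum_{j=1}^v(Q(I_j,a)-2)\le m/2$.

**Claim 4.2.** *The probability that $t$ is not typical is at most a quantity $\beta(m)$ that tends to zero faster than every power of $1/m$ and does not depend on $t$ or on the other memory parameters.*

*Proof.* Condition on the schedule. By Claim 4.1 and Hoeffding's inequality, a given phase and profile violate (T1) with probability at most $e^{-\mu^2m/8}$.

If $a\in\mathcal E$, no phase is improving at $a$. Hoeffding's bounds then give, for a phase of any size,
$$\mathrm E\,Q(I,a)\le e^{1/2}<5/3,\qquad \Pr[Q(I,a)>m^{1/4}]\le e^{-(\log m)^2/32}.$$
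For consecutive phases, the variables $Q_j'=\min\{Q(I_j,a),m^{1/4}\}$ are independent, lie in $[0,m^{1/4}]$, and have mean below $5/3$. Therefore
$$\Pr\Big[\sum_{j=1}^v(Q_j'-2)>\frac m2\Big]\le\exp\Big(-\frac{2(m/2+v/3)^2}{v\sqrt m}\Big)\le e^{-\sqrt m},$$
using $(m/2+v/3)^2\ge2mv/3$. By a union bound, we may take
$$\beta(m)=n|\mathcal A|(W+1)^2\big(e^{-\mu^2m/8}+e^{-(\log m)^2/32}+e^{-\sqrt m}\big).\qquad\square$$

The main step concerns three events.

- $B_t$: $b(t)\notin\mathcal E$, and every phase containing period $t$ has size at most $m$.
- $P_t$: some player pays a charge of at least $\Lambda$ at the end of a period in $[t,t+Dm]$.
- $L_t$: $b(t)\notin\mathcal E$, but $b(\tau)\in\mathcal E$ for all $\tau\in[t+Dm,t+W]$.

We will see that $P_t$ and $L_t$ are rare on every sample path. The next claim transfers this rarity to $B_t$.

**Claim 4.3.** $\Pr[B_t]\le m^J\big(\Pr[P_t]+\Pr[L_t]+\beta(m)\big)$.

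*Proof.* On $B_t$, all phases containing $t$ end before $t_0=t+2m$. We prescribe the draws for the phases that start in $(t,t+Dm]$. All are to have size $m$, and all are to be idle, with the following exceptions.

At time $t_0$, choose by a fixed rule a better reply path $b(t_0)=a^0,\dots,a^\ell\in\mathcal E$ with $0\le\ell<|\mathcal A|$. For $r=1,\dots,\ell$, designate the first phase of the $r$th mover that starts at or after $t_{r-1}$. Its shift is to be the one that takes $a^{r-1}$ to $a^r$. Let $t_r$ be the period following its end. Then $t_r-t_{r-1}\le4m$, so $t_\ell+2m\le t+Dm$.

There are at most $2n|\mathcal A|$ prescribed draws. Each prescription is determined by the history before the draw and is met with probability at least $m^{-3}/(2|\mathcal A|)\ge m^{-4}$. Let $H_t$ be the event that $B_t$ occurs and all prescriptions are met. Then
$$\Pr[H_t]\ge m^{-J}\Pr[B_t].$$
It now suffices to prove a deterministic statement: if $H_t$ occurs, $t$ is typical, and $P_t$ does not occur, then $L_t$ occurs.

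*The path is followed.* Suppose that $b(t_{r-1})=a^{r-1}$. Apart from the $r$th designated phase, every phase ending in $[t_{r-1},t_r)$ is idle. So the baseline profile is $a^{r-1}$ throughout the designated phase, and by (T1) its charge is at least $\Lambda$. Since $P_t$ does not occur, the mover defaults, and $b(t_r)=a^r$. By induction, $b(t_\ell)=a^\ell$.

*The equilibrium persists.* Phases that start before $t_\ell$ and are still running at $t_\ell$ are idle. Suppose that a phase starting at or after $t_\ell$ ends in default before $t+W$, and take an earliest such default. Until then the baseline profile is $a^\ell$. Let $I_1,\dots,I_v$ be the phases of the defaulting player $i$ that start at or after $t_\ell$, up to and including this one. Their charges are $Q_j=Q(I_j,a^\ell)$.

The phase $I_1$ starts by $t_\ell+2m$, so it has size $m$. By (T2), $Q_1\le m/2+2\le m$. This charge is paid and leaves a credit of at least $m$. In particular, $v>1$.

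Let $u<v$ be the last index after which her credit is at least $m$. The cap $m_i\ge m$ has no effect after the phases $I_{u+1},\dots,I_{v-1}$, and every phase brings at least $2$ units of credit. So the amount available at the end of $I_v$, less $Q_v$, is at least
$$m-\sum_{j=u+1}^v(Q_j-2)\ge m/2$$
by (T2). She therefore pays, which is a contradiction. Thus $b(\tau)=a^\ell$ throughout $[t_\ell,t+W]$, and $L_t$ occurs. □

*Proof of Theorem 4.1.* We bound the frequencies of $P_t$ and $L_t$ on each sample path.

Player $i$ earns one unit of credit per period. Allowing for her initial credit and initial phase, she pays at most $T+3m_i$ in total during the first $T$ periods. She therefore pays at most $(T+3m_i)/\Lambda$ charges of size $\Lambda$ or more. Each such payment accounts for at most $Dm+1$ of the events $P_t$. The term $3m_i$ disappears in the limit, and
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\Pr[P_t]\le\frac{n(Dm+1)}{\Lambda}.$$

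If $L_t$ and $L_{t'}$ both occur and $t<t'$, then $b(t')\notin\mathcal E$, so $t'-t<Dm$ or $t'-t>W$. Any $W$ consecutive periods thus contain at most $Dm$ times at which $L_t$ occurs. By Claim 4.3,
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\Pr[B_t]\le m^J\Big(\frac{n(Dm+1)}\Lambda+\frac{Dm}W+\beta(m)\Big)\le\frac C{m^2}.$$

It remains to account for long phases. A phase of size $s$ containing period $t$ has $2s$ possible starting times, and at any given time a player draws size $s$ with probability at most $s^{-3}$. The probability that some phase containing $t$ has size greater than $m$ is therefore at most
$$n\sum_{s>m}2s^{-2}\le 2n/m.$$
Altogether, the limit in the theorem is at most $2n/m+C/m^2$, which is at most $3n/m$ for large $m$. □

## 5. Illustrative example.

Return to the game of Figure 1, without noise. Let both players use $\delta=1/20$ and $\epsilon=1/1000$, and take $\omega=1/2$. These values satisfy the hypotheses of sections 3 and 4. Let $m_1\to\infty$. Figure 3 lists what Theorems 3.2, 3.3, and 4.1 give.

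| | Sample experimentation | Skeptical experimentation |
|---|---|---|
| $m_1\le m_2=o(m_1^2)$ | $1$ | $1$ |
| $m_2\ge m_1^2/50$ | $0$ | $1$ |

FIG. 3. *Limit of the expected long-run fraction of time that the baseline profile is $(z,Z)$.*

The way out of the best reply cycle is for player 2 to move while player 1 is passing through $z$. Under sample experimentation, a slow player 2 averages these visits away and finds $Z$ to be poor. Under skeptical experimentation, a test of $Z$ that falls within such a visit can produce a large charge. A high credit limit lets player 2 postpone her response to such charges, but it does not raise the rate at which she can pay them.

## 6. Concluding remarks.

Sample experimentation tolerates unequal phases, but only up to a point. For light-tailed noise and all admissible parameters, the longest phase must be subquadratic in the shortest for weakly acyclic games, and subexponential for acyclic games. For general zero mean noise, weakly acyclic games require a bounded ratio. Skeptical experimentation removes these restrictions, along with all moment assumptions on the noise.

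Theorem 4.1 has three limitations. It bounds a long-run frequency, not the probability at each large time. It does not bound the length of the transient, which can grow with the largest memory parameter. Finally, as in [9], the tolerance levels and exploration rates must be small enough for the game, and $m_0$ depends on them. It would be useful to have a guarantee that is uniform in the exploration rates as well. An extension to the stochastic games of [3, 14] would also need a new idea, because our bound on the charges uses the independence of the noise over time.

## Appendix. Background on concentration inequalities.

We use the following standard results; see [5, 8].

**Theorem A.1.** (a) (Hoeffding) *Let $X_1,\dots,X_v$ be independent, each taking values in an interval of length $l$, and let $Y=\sum_j(X_j-\mathrm EX_j)$. For real $\lambda$ and $u>0$,*
$$\mathrm Ee^{\lambda Y}\le e^{\lambda^2vl^2/8},\qquad \Pr[Y\ge u]\le e^{-2u^2/(vl^2)}.$$

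(b) (Azuma) *If $Y$ is a sum of $v$ martingale differences, each at most $1$ in absolute value, then $\Pr[|Y|\ge u]\le2e^{-u^2/(2v)}$ for $u>0$.*

(c) (Chernoff) *If $X_1,X_2,\dots$ are i.i.d. with negative mean and a finite moment generating function near the origin, then $\Pr[X_1+\dots+X_v\ge0]\le e^{-cv}$ for some $c>0$ and all $v$.*
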